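\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\Dmax}{\mathrm{D}_{\max}}
\newcommand{\Dh}{\mathrm{D}_{\mathrm H}}
\newcommand{\QMC}{\mathsf{QMC}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rF}{F}
\DeclareMathOperator{\pd}{p}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{\textbf{One-shot quantum state redistribution\\ with little entanglement}}
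\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anshu, Bab Hadiashar, Jain, Nayak, and Touchette bounded the one-shot communication cost of state redistribution by a distance from a restricted class of quantum Markov extensions. Their protocol comes with no bound on the shared entanglement. We achieve their expression minimized over \emph{all} Markov extensions, as they conjectured. We do so with a fixed catalyst of $O(\epsilon^{-1}\log|C|)$ qubits, where $C$ is the transferred register and the error is $O(\epsilon)$. This size is optimal in the worst case. For exact Markov states, error $\epsilon$, and a single message of $q\ge 6\log(1/\epsilon)+15$ qubits, the worst-case entanglement cost is $(\pi+o(1))(\log|C|-q)/\epsilon$, as $\epsilon\to0$ with $\log|C|-q\gg\log(1/\epsilon)$.

We also reduce the entanglement of an arbitrary one-way protocol to $O(\delta^{-1}\log(|C|\min\{|A|,|B|\}/\delta))$ qubits, where $A$ and $B$ hold the side information. This adds $3\delta$ to the error and $O(\log(1/\delta))$ to the communication. Here the dependence on $A$ and $B$ cannot be removed. As a consequence, the Markov chain bound is far from the optimal communication cost for some states.
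\end{abstract}

\section{Introduction}

\subsection{Background and result}

In quantum state redistribution, a known pure state $\ket\psi^{RABC}$ is divided among Alice ($AC$), Bob ($B$), and an inactive reference ($R$). Alice has to hand $C$ over to Bob while approximately preserving the global state. With many copies and free entanglement, the optimal rate is $\frac12\mathrm I(R:C\,|\,B)$ qubits per copy~\cite{DY,YD}. It vanishes exactly when $\psi^{RBC}$ is a quantum Markov chain.

Anshu, Bab Hadiashar, Jain, Nayak, and Touchette~\cite{ABJNT} related the cost for a single copy to Markov chains. Let $\QMC^{\psi}$ be the set of Markov states $\sigma^{RBC}$ with $\sigma^{RB}=\psi^{RB}$, and define
\begin{equation}\label{eq:Delta}
\Delta^{\epsilon_1,\epsilon_2}(\psi)\eqdef\frac12\inf_{\psi'\in\mathsf B^{\epsilon_1}(\psi^{RBC})}\ \inf_{\sigma\in\QMC^{\psi'}}
\Big[\Dmax(\psi'^{RBC}\|\sigma^{RBC})-\Dh^{\epsilon_2^2}(\psi'^{BC}\|\sigma^{BC})\Big],
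\end{equation}
where only pairs with finite $\Dmax$ are admitted. Their main theorem achieves error $10\sqrt\epsilon$ at a cost of $O(\log(1/\epsilon))$ plus a restricted version of $\Delta^{\epsilon,\sqrt\epsilon}(\psi)$. The restriction is that, in every block of the Markov decomposition, the factor of $\sigma$ containing $C$ be close to the corresponding part of $\psi'$. They conjecture that it can be dropped. They also note that their protocol uses shared states of arbitrarily large dimension.

Our main result removes the restriction and bounds the entanglement in terms of $|C|$ and the error alone. All protocols in this paper have one message, from Alice to Bob. The \emph{entanglement cost} is the logarithm of the Schmidt rank of the shared state. We call that state a \emph{catalyst} if it is returned at the end, within the stated error.

\begin{theorem}\label{thm:intro}
Let $\epsilon\in(0,1/100)$. Every pure state $\ket\psi^{RABC}$ can be redistributed with error $6\sqrt\epsilon$ and communication cost at most
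\[
\Delta^{\epsilon,\sqrt\epsilon}(\psi)+\log\frac1\epsilon+15 .
\]
The only shared state is a catalyst determined by $|C|$ and $\epsilon$, with entanglement cost at most $\pi(\log|C|+3)/\sqrt\epsilon+7$.
\end{theorem}

The closest earlier bound on entanglement is due to Anshu and Jain~\cite{AJ}. At fixed error, they use $O(\log|C|)$ qubits of entanglement to essentially match the communication of Anshu, Jain, and Warsi~\cite{AJW}. That bound corresponds to the product extensions $\sigma=\psi'^{RB}\otimes\sigma^C$ in Eq.~\eqref{eq:Delta}. The earlier protocols of refs.~\cite{BCT,DHO} also use little entanglement, but may communicate more. A general Markov extension involves a factor of $B$ of arbitrary dimension, and the protocol of ref.~\cite{ABJNT} embezzles that whole factor.

The precise form of our result, Theorem~\ref{thm:main}, trades communication against entanglement. The trade-off is optimal in the worst case, including the constant $\pi$.

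\begin{theorem}\label{thm:sharp}
Let $\epsilon\in(0,1/4]$ and $d\ge2$. Consider pure states with $|C|=d$ for which $\psi^{RBC}$ is a Markov state.
\begin{enumerate}
\item[(a)] For each integer $q$ with $6\log(1/\epsilon)+15\le q\le\log d$, every such state can be redistributed with error $\epsilon$, communication cost $q$, and entanglement cost at most
\[
\Big(\frac\pi\epsilon+\pi\Big)\Big(\log d-q+6\log\frac1\epsilon+17\Big)+7 .
\]
\item[(b)] For one such state, every protocol with error $\epsilon$ and communication cost $q$, catalytic or not, has entanglement cost at least
\[
\Big(\frac\pi\epsilon-7\Big)\Big(\log d-q-8\log\frac2\epsilon\Big).
\]
\end{enumerate}
\end{theorem}

For comparison, Bab Hadiashar and Nayak~\cite{BN} proved a lower bound of $\log d-q-O(1)$ for certain instances of state splitting. Van Dam and Hayden~\cite{vDH} showed that embezzlement requires catalysts whose size grows as the inverse of the error.

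The same construction applies to protocols that have no connection with Markov chains, and in particular to a protocol with optimal communication.

\begin{theorem}\label{thm:reduce}
Suppose $\ket\psi^{RABC}$ has a protocol with error $\epsilon$ and communication cost $q\le\log|C|$, using any finite-dimensional shared state. Let $\delta>0$ with $\epsilon+3\delta\le1$, and put $m\eqdef|C|\min\{|A|,|B|\}$. Then $\psi$ has a protocol with error $\epsilon+3\delta$ and communication cost at most $q+4\log(1/\delta)+13$. Its only shared state is a catalyst determined by $m$ and $\delta$, with entanglement cost at most
\[
\frac\pi\delta\Big(\log m+2\log\frac1\delta+3\Big)+7 .
\]
\end{theorem}

We show in Theorem~\ref{thm:nogo} that no function of $|R|$, $|C|$, and the error parameters can replace this bound. The authors of ref.~\cite{ABJNT} ask whether their communication bound is near-optimal. Theorems~\ref{thm:main} and~\ref{thm:nogo} together show that it is not, and that neither is $\Delta$. Both can be $\log|C|-O(\log(1/\epsilon))$ for a state that needs no communication at error $\epsilon$ (Corollary~\ref{cor:gap}).

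A different aspect of the task was recently settled by George, Berta, and Tomamichel~\cite{GBT}. They determine the strong converse exponent with non-signalling assistance and free backward communication.

\subsection{Techniques}

A Markov extension splits $B$, block by block, into a factor $B^R$ correlated with $R$ and a factor $B^C$ independent of $R$. The protocol must replace the state $\beta$ of $B^C$ by a state on $B^CC$, which we describe by a weight operator $\omega$. The logarithms of $\beta$ and $\omega$ may have arbitrarily wide spectra. We first modify $\omega$, at constant cost in communication, so that the \emph{difference} of the logarithms has norm about $\log|C|-q$.

We then treat $B^C$ and the catalyst as a single embezzling system, and sort its eigenvectors into levels by eigenvalue. Eigenvectors are matched only within a level, so we never need to embezzle $\beta$ or $\omega$ separately. A Fourier estimate bounds the resulting error in terms of $\norm{\log\beta-\log\omega}$, even when the two operators do not commute. The matching gives a protocol with a long message, which we shorten with one Gaussian matrix.

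Several ingredients are borrowed. Eigenvalues are binned for state splitting in ref.~\cite{BCR}. Our catalyst is a variant of known embezzling states~\cite{vDH,LTW,LW}, with the sine amplitudes familiar from quantum clocks~\cite{BDM}. Gaussian codes appear in ref.~\cite{HSW}, and one random map serves both parties in ref.~\cite{YBW}. The weights in the proof of Theorem~\ref{thm:reduce} are ratios of Schmidt coefficients, as in the proof of the operator space Grothendieck theorem by Regev and Vidick~\cite{RV}. The lower bounds refine the idea of entanglement spread~\cite{HW,Harrow}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and develops two tools, the catalyst and a compression lemma. Section~\ref{sec:protocol} constructs the protocol and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:outlook} lists open questions.

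\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation and background}

Registers are finite-dimensional, $|A|$ is the dimension of $A$, and logarithms are in base two. For a vector $x$, not necessarily normalized, $x^S$ is the marginal of $\proj x$ on $S$. A \emph{contraction} is an operator of norm at most one. Inverses are taken on supports, and identity factors are often omitted. We write $\Phi_d$ for a maximally entangled unit vector of Schmidt rank $d$.

For $\rho,\sigma\succeq0$, let $\rF(\rho,\sigma)\eqdef\norm{\sqrt\rho\sqrt\sigma}_1$. The purified distance of two states is $\sqrt{1-\rF^2}$, and $\mathsf B^\epsilon(\rho)$ is the set of normalized states within purified distance $\epsilon$ of $\rho$. Further,
\[
\Dmax(\rho\|\sigma)\eqdef\min\{k:\rho\preceq2^k\sigma\},\qquad
\Dh^\epsilon(\rho\|\sigma)\eqdef-\log\min_{0\preceq\Lambda\preceq\id,\ \Tr\Lambda\rho\ge1-\epsilon}\Tr\Lambda\sigma .
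\]

We use the following standard facts; see ref.~\cite{Watrous} for background.
\begin{enumerate}
\item[(F1)] $\rho\preceq\lambda\sigma$ if and only if $\supp\rho\subseteq\supp\sigma$ and $\rho^{1/2}\sigma^{-1}\rho^{1/2}\preceq\lambda\id$.
\item[(F2)] If $\rho^{SF}\succeq0$ and $\nu^F\succ0$, then $\rho^{SF}\preceq\Tr(\nu)\,\rho^S\otimes\nu^{-1}$. (For rank one, expand in an eigenbasis of $\nu$ and apply Cauchy--Schwarz. The general case follows by linearity.)
\item[(F3)] (Uhlmann) For vectors $x$ on $SA$ and $y$ on $SA'$, $\rF(x^S,y^S)$ is the maximum of $|\bra yX\ket x|$ over contractions $X:A\to A'$.
\item[(F4)] (Fuchs--Caves) $\rF(\rho,\sigma)$ is the minimum of $\sum_i\sqrt{\Tr(\Lambda_i\rho)\Tr(\Lambda_i\sigma)}$ over measurements $(\Lambda_i)$.
\item[(F5)] For bipartite vectors, $|\langle x|y\rangle|\le\sqrt{\rank x}\,\norm x\,\norm y_\infty$. Here $\rank x$ is the Schmidt rank and $\norm y_\infty$ is the largest Schmidt coefficient.
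\end{enumerate}

For vectors of norm at most one, define $\pd(x,y)\eqdef\sqrt{1-|\langle x|y\rangle|^2}$. This function satisfies the triangle inequality: pad the three vectors to unit length in new, mutually orthogonal directions, and use the triangle inequality for purified distance. Moreover $\pd(x,y)^2\le2-2\operatorname{Re}\langle x|y\rangle$, and $\pd(x,Ky)=\pd(K^\dagger x,y)$ for every contraction $K$.

\begin{theorem}[Haagerup and de la Harpe~\cite{HH}]\label{thm:HH}
If $m\ge2$ and $T^m=0$, then $|\bra xT\ket x|\le\norm T\,\norm x^2\cos\frac\pi{m+1}$ for all $x$.
\end{theorem}

\subsection{Quantum Markov states}

A state $\sigma^{RBC}$ is a \emph{Markov state} if $\mathrm I(R:C\,|\,B)_\sigma=0$.

\begin{theorem}[Hayden, Jozsa, Petz, and Winter~\cite{HJPW}]\label{thm:HJPW}
A state $\sigma^{RBC}$ is Markov if and only if $B=\bigoplus_jB_j^R\otimes B_j^C$ and $\sigma=\bigoplus_j\rho_j\otimes\sigma_j$ for some operators $\rho_j\succeq0$ on $RB_j^R$ and states $\sigma_j$ on $B_j^CC$.
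\end{theorem}

\subsection{Quantum state redistribution}\label{sec:model}

A protocol consists of a shared pure state $\theta^{E_AE_B}$, a channel $ACE_A\to AQ$ for Alice, and a channel $QBE_B\to BC$ for Bob. Its communication cost is $\log|Q|$ and its entanglement cost is $\log\rank\theta$. It has error $\epsilon$ if its output is within purified distance $\epsilon$ of $\psi$. In a catalytic protocol the parties also output $E_A$ and $E_B$, and the output is compared with $\psi\otimes\theta$.

Dilating a protocol with error $\epsilon$ and applying Uhlmann's theorem gives isometries $U_A:ACE_A\to AF_AQ$ and $U_B:QBE_B\to BCF_B$, and a unit vector $\theta'$ on $F_AF_B$, such that
\begin{equation}\label{eq:normal}
\pd\big(U_BU_A(\psi\otimes\theta),\ \psi\otimes\theta'\big)\le\epsilon .
\end{equation}
Conversely, any two \emph{contractions} satisfying Eq.~\eqref{eq:normal} give a protocol with error $\epsilon$, which is catalytic if $\theta'=\theta$. Indeed, each contraction is a Kraus operator of some channel, and the other Kraus operators can only increase the fidelity with a pure target.

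\subsection{The catalyst}

For an integer $n\ge3$, let $g(z)\eqdef\sqrt{2/n}\,\sin(\pi z/n)$ for $z=1,\dots,n-1$, and let $g(z)\eqdef0$ for all other integers. Then $\sum_zg(z)^2=1$. Put $c\eqdef g(1)^2$ and $d_z\eqdef\lceil2^zg(z)^2/c\rceil$, and define
\[
\ket{\Gamma_n}^{D_AD_B}\eqdef\sum_{z=1}^{n-1}\frac{g(z)}{\sqrt{d_z}}\sum_{i=1}^{d_z}\ket{z,i}\ket{z,i}.
\]
We say that $\ket{z,i}$ has \emph{level} $z$. The eigenvalues of $\Gamma_n^{D_B}$ at level $z$ lie in $(c2^{-z-1},c2^{-z}]$ and sum to $g(z)^2$. Since $1\le g(z)^2/c\le(n-z)^2$, we have
\begin{equation}\label{eq:rank}
\rank\Gamma_n\le\frac32\sum_{z=1}^{n-1}2^z(n-z)^2\le9\cdot2^n<2^{n+4}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $H,H'$ be Hermitian operators with integer eigenvalues, and let $v$ be a unit vector. Then
\[
\sum_{u\in\mathbb Z}\norm{g(u-H)v-g(u-H')v}^2\le\Big(\frac{\pi\norm{H-H'}}{n-2}\Big)^2 .
\]
\end{lemma}

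\begin{proof}
Let $\hat g(t)\eqdef\sum_zg(z)e^{\ii zt}$, so that $\sum_ue^{\ii ut}g(u-H)=\hat g(t)e^{\ii tH}$. We have $\norm{e^{\ii tH}-e^{\ii tH'}}\le|t|\,\norm{H-H'}$. By Parseval's identity, the sum in the lemma is at most $\norm{H-H'}^2I$, where $I\eqdef\frac1{2\pi}\int_{-\pi}^\pi t^2|\hat g(t)|^2\,\mathrm dt$.

Let $w(t)\eqdef2-2\cos t$. On $[-\pi,\pi]$, the function $t^2=4\arcsin^2(\sqrt w/2)=w+\cdots$ is a power series in $w$ with nonnegative coefficients. So $(t^2-w)/w^2$ is largest at $t=\pi$, and $t^2\le w+w^2/2$. Next, $w\hat g$ is the transform of $2g(z)-g(z-1)-g(z+1)$. This sequence equals $-g(1)$ for $z\in\{0,n\}$ and $w_0g(z)$ elsewhere, with $w_0\eqdef w(\pi/n)\le\pi^2/n^2$. Hence
\[
I\le w_0+\frac{w_0^2}2+g(1)^2\le\frac{\pi^2}{n^2}\Big(1+\frac{\pi^2}{2n^2}+\frac2n\Big)\le\frac{\pi^2}{n^2}\Big(1+\frac2n\Big)^2\le\frac{\pi^2}{(n-2)^2}.\qedhere
\]
\end{proof}

\subsection{Shortening a message without entanglement}

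In the next lemma, Alice holds the registers $A_i$ and Bob the registers $B_i$. They start in the state $\alpha$ and aim for $\chi$, which is close to the image of a state $\alpha'$ under an operator $Z$ of Bob. The operator $V$ describes, in reverse, how Bob would obtain $\alpha'$ from a long message $M$.

\begin{lemma}\label{lem:compress}
Let $\alpha,\alpha',\chi$ be unit vectors on $RA_0B_0$, $RA_1B_1$, $RA_1B_2$, respectively. Let $V:B_1\to B_0M$ and $Z:B_1\to B_2$ be contractions. Put $\phi\eqdef V\alpha'$ and $\tau\eqdef\alpha^{RB_0}$. Suppose that, for some $h\ge0$ and $a>0$,
\begin{enumerate}
\item[(i)] $2-2\rF(\phi^{RB_0},\tau)\le h^2$,
\item[(ii)] $\phi^{RB_0M}\preceq a\,\tau\otimes\id^M$,
\item[(iii)] $\Tr\big[VZ^\dagger ZV^\dagger(\tau^{B_0}\otimes\id^M)\big]\le a$.
\end{enumerate}
Let $t>0$ satisfy $t\ge h+\pd(Z\alpha',\chi)$, let $\gamma\in(0,1]$, and let $|Q|\ge625a/(\gamma^4t^2)$. Then there are contractions $X:A_0\to A_1Q$ and $Y:QB_0\to B_2$ with $\pd(YX\alpha,\chi)\le(1+\gamma)t$.
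\end{lemma}

\begin{proof}
Put $s\eqdef\sqrt{a/|Q|}\le\gamma^2t/25$. Let $G:M\to Q$ have independent centred complex Gaussian entries of variance $1/|Q|$, and let $\Theta\eqdef G^\dagger G-\id$. Then
\begin{equation}\label{eq:wick}
\E\Theta=0,\qquad\E\,\Theta_{ij}\overline{\Theta_{kl}}=\delta_{ik}\delta_{jl}/|Q| .
\end{equation}
We regard random vectors as elements of the Hilbert space with inner product $\E\langle x|y\rangle$, and use $\pd$ in that space too.

\medskip\noindent\textbf{(1) Alice's operator.}
Let $S\eqdef RB_0$ and $\Omega\eqdef(G\phi)^S-\phi^S=\Tr_M(\Theta\phi^{SM})$. By (ii), $\Omega$ is supported on $\supp\tau$. Put $s_G^2\eqdef\Tr\Omega\tau^{-1}\Omega$. By Eq.~\eqref{eq:wick}, (ii), and (F1),
\[
\E s_G^2=\frac1{|Q|}\Tr\big[\phi^{SM}(\tau^{-1}\otimes\id)\phi^{SM}\big]\le s^2 .
\]
Fix $G$, and take a measurement $(\Lambda_i)$ attaining $F_G\eqdef\rF((G\phi)^S,\tau)$ in (F4). Let $x_i,y_i,w_i$ be the square roots of $\Tr\Lambda_i(G\phi)^S$, $\Tr\Lambda_i\phi^S$, $\Tr\Lambda_i\tau$, respectively. Append one more coordinate, equal to $\sqrt{1-\norm\phi^2}$ in $x$ and $y$, and to $0$ in $w$. By (i) and (F4), $\norm{y-w}\le h$.

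Cauchy--Schwarz gives $|\Tr\Lambda_i\Omega|^2\le\Tr(\Lambda_i\tau)\Tr(\Lambda_i\Omega\tau^{-1}\Omega)$. So $|x_i^2-y_i^2|=b_iw_i$ for a nonnegative vector $b$ with $\norm b\le s_G$. Thus
\[
|x_i-y_i|(x_i+y_i)\le b_i\big(y_i+|y_i-w_i|\big).
\]
Multiplying by $|x_i-y_i|/(x_i+y_i)\le1$ yields $|x_i-y_i|^2\le b_i(|x_i-y_i|+|y_i-w_i|)$, which also holds if $x_i+y_i=0$. Summing, we get $\norm{x-y}^2\le s_G(\norm{x-y}+h)$. Hence $\norm{x-y}\le s_G+\sqrt{s_Gh}$, and
\[
\big(\norm{G\phi}^2-\norm\phi^2+2-2F_G\big)^{1/2}=\norm{x-w}\le h+s_G+\sqrt{s_Gh}.
\]
Taking root mean squares gives $\sqrt{2-2\E F_G}\le h+s+\sqrt{sh}$.

By (F3), there is a contraction $X_G:A_0\to A_1Q$ with $\langle X_G\alpha|G\phi\rangle=F_G$. The operator $K\eqdef\E X_G^\dagger GV$ is a contraction, by Cauchy--Schwarz and $\E G^\dagger G=\id$. We have shown that
\begin{equation}\label{eq:alice}
\pd(\alpha,K\alpha')\le h+s+\sqrt{st}.
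\end{equation}

\medskip\noindent\textbf{(2) Bob's operator.}
Let $L_0\eqdef\Tr_M(VZ^\dagger ZV^\dagger)$, an operator on $B_0$. Let $\Pi$ project onto its eigenvalues that are at most $a/(st)$. By (iii) and Markov's inequality, $\norm{\Pi\alpha}^2\ge1-st$, so $\pd(\Pi\alpha,\alpha)\le\sqrt{2st}$. Put $W\eqdef\Pi VZ^\dagger$ and $L\eqdef\Tr_MWW^\dagger=\Pi L_0\Pi$. Then $\norm L\le a/(st)$ and $\Tr L\tau^{B_0}\le a$.

The vector $Z^\dagger\chi$ is within Euclidean distance $\pd(Z\alpha',\chi)$ of its projection $\mu\alpha'$ onto $\alpha'$, where $|\mu|\le1$. By (i) and Uhlmann's theorem, $\phi$ is within distance $h$ of a purification of $\tau$, after enlarging $A_1$ if necessary. So $VZ^\dagger\chi$ is within distance $t$ of $\mu$ times that purification, and
\begin{equation}\label{eq:L}
\norm{L^{1/2}W\chi}=\norm{L^{1/2}VZ^\dagger\chi}\le\sqrt a+t\sqrt{a/(st)} .
\end{equation}

Define $\widehat W:B_2\to(B_0Q)\oplus B_2$ by $\widehat Wv\eqdef GWv\oplus(\id-W^\dagger W)^{1/2}v$. Then $\widehat W^\dagger\widehat W=\id+W^\dagger\Theta W$. Write $\widehat W=U_G|\widehat W|$ with $U_G$ an isometry. Since $|r-1|\le|r^2-1|$ for $r\ge0$, Eqs.~\eqref{eq:wick} and~\eqref{eq:L} give
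\begin{equation}\label{eq:bob}
\E\norm{\widehat W\chi-U_G\chi}^2\le\E\norm{W^\dagger\Theta W\chi}^2=\frac{\norm{L^{1/2}W\chi}^2}{|Q|}\le(s+\sqrt{st})^2 .
\end{equation}
Let $Y_G^\dagger:B_2\to B_0Q$ be the first component of $U_G$.

\medskip\noindent\textbf{(3) The error.}
Regard $X_G\alpha$ as a vector in the first summand. Both $\widehat W\chi$ and $U_G\chi$ have norm one as random vectors. Since $\Pi$ commutes with $X_G$ and $G$, we have $\E\langle X_G\alpha|\widehat W\chi\rangle=\langle\Pi\alpha|KZ^\dagger\chi\rangle$. The triangle inequality and Eqs.~\eqref{eq:alice} and~\eqref{eq:bob} now give
\begin{align*}
\pd(X_G\alpha,U_G\chi)&\le\pd(\Pi\alpha,\alpha)+\pd(\alpha,K\alpha')+\pd(\alpha',Z^\dagger\chi)+s+\sqrt{st}\\
&\le t+2s+(2+\sqrt2)\sqrt{st}\ \le\ (1+\gamma)t .
\end{align*}
Finally, $\langle X_G\alpha|U_G\chi\rangle=\langle Y_GX_G\alpha|\chi\rangle$. For some $G$, the modulus of this overlap is at least the modulus of its mean. We fix such a $G$.
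\end{proof}

\section{The new protocol}\label{sec:protocol}

We prove the following more precise version of Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
Let $\ket\psi^{RABC}$ be a pure state, $\epsilon_1,\epsilon_2\in[0,1/2]$, and $\delta,\gamma\in(0,1]$. Put $\kappa\eqdef2\log\frac1{\gamma^2\delta}+14$. Suppose that the integers $q$ and $n$ satisfy
\[
\Delta^{\epsilon_1,\epsilon_2}(\psi)+\kappa<q\le\log|C|,\qquad n\ge\frac\pi\delta\big(\log|C|-q+\kappa+2\big)+2 .
\]
Then $\psi$ has a protocol with communication cost $q$, catalyst $\Gamma_n$, no other shared state, and error $2\epsilon_1+(1+\gamma)(\delta+\sqrt2\,\epsilon_2)$.
\end{theorem}

The definitions imply $\Dmax-\Dh^{\epsilon_2^2}\ge\log(1-\epsilon_2^2)$ in Eq.~\eqref{eq:Delta}, so $\Delta\ge-1$. Hence $n=\lceil\pi(\log|C|+3)/\delta\rceil+2$ is always admissible. By Eq.~\eqref{eq:rank}, its entanglement cost is at most
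\begin{equation}\label{eq:universal}
\pi(\log|C|+3)/\delta+7 .
\end{equation}
For Theorem~\ref{thm:intro}, take $\epsilon_1=\epsilon$, $\epsilon_2=\delta=\sqrt\epsilon$, $\gamma=1$, and $q=\lfloor\Delta+\kappa\rfloor+1$. If this $q$ exceeds $\log|C|$, Alice sends $C$ itself. For Theorem~\ref{thm:sharp}(a), take $\epsilon_1=\epsilon_2=0$, $\gamma=\epsilon$, and $\delta=\epsilon/(1+\epsilon)$. Then $\kappa<6\log(1/\epsilon)+15$, and $\sigma=\psi^{RBC}$ shows that $\Delta^{0,0}(\psi)\le0$.

The detailed statement in ref.~\cite[Theorem~3.1]{ABJNT} has $\epsilon_1$ in place of our $2\epsilon_1$, and a smaller additive constant. We make no claim of improving those two constants.

\subsection{A two-branch example}

Let $A=A_1A_2$ and $B=B_1B_2$. Consider $\ket\psi\eqdef\frac1{\sqrt2}(\ket0^R\ket{\psi_0}+\ket1^R\ket{\psi_1})$, where
\begin{equation}\label{eq:example}
\ket{\psi_0}\eqdef\ket{00}^{A_1B_1}\ket{\Phi_d}^{A_2C}\ket0^{B_2},\qquad
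\ket{\psi_1}\eqdef\ket{11}^{A_1B_1}\ket0^{A_2}\ket{\Phi_d}^{B_2C}.
\end{equation}
Its marginal on $RBC$ is a Markov state. Moving $C$ creates $\log d$ ebits in one branch and destroys $\log d$ ebits in the other.

Informally, a message of $q$ qubits can account for $q$ ebits in either direction. The rest must be drawn from, or deposited in, the shared state, which must not learn the branch. For $\Gamma_n$ this means shifting $g$ by $\pm(\log d-q)$, which moves it by about $\pi(\log d-q)/n$ in norm. In the general protocol, the difference of two non-commuting operators takes the place of this shift.

\subsection{The protocol for arbitrary states}

We analyse the protocol in a form that also yields Theorem~\ref{thm:reduce}. The operators $\omega_j$ below need not be normalized, and need not extend $\beta_j$.

\begin{proposition}\label{prop:transfer}
Let $\ket\psi^{RABC}$ be a pure state with $B=\bigoplus_jB_j^R\otimes B_j^C$ and $\psi^{RB}=\bigoplus_j\rho_j\otimes\beta_j$, where $\rho_j\succeq0$ acts on $RB_j^R$ and $\beta_j$ is a positive definite state on $B_j^C$. Let $\bar\sigma\eqdef\bigoplus_j\rho_j\otimes\omega_j$, where
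\[
2^{-\ell}\beta_j\otimes\id^C\preceq\omega_j\preceq2^\ell\beta_j\otimes\id^C .
\]
Let $Z:BC\to B'$ be a contraction, and suppose that
\[
\psi^{RBC}\preceq\lambda\bar\sigma,\qquad\Tr\big(Z^\dagger Z\,\bar\sigma^{BC}\big)\le\lambda .
\]
Let $\chi$ be a unit vector on $RAB'$, let $n\ge3$ and $\gamma\in(0,1]$, and let
\[
t\ge\pd(Z\psi,\chi)+\frac{\pi(\ell+1)}{n-2},\qquad|Q|\ge\frac{2500\lambda}{\gamma^4t^2}.
\]
Then there are contractions $X:ACD_A\to AD_AQ$ and $Y:QBD_B\to B'D_B$ with
\[
\pd\big(YX(\psi\otimes\Gamma_n),\ \chi\otimes\Gamma_n\big)\le(1+\gamma)t .
\]
\end{proposition}

\begin{proof}
\textbf{(1) Levels.}
Give an eigenvector of $\beta_j$ or $\omega_j$ with eigenvalue $x$ the level $\lfloor-\log x\rfloor$. Put
\[
\theta_j\eqdef\beta_j\otimes\Gamma_n^{D_B}=\sum_e\theta_{je}\proj e,\qquad
\zeta_j\eqdef\omega_j\otimes\Gamma_n^{D_B}=\sum_k\zeta_{jk}\proj k ,
\]
using product eigenbases. The level of a product vector is the sum of the levels of its factors. All eigenvalues at level $u$ lie in $(c2^{-u-2},c2^{-u}]$. Therefore
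\begin{equation}\label{eq:ratio}
\tfrac14\le\theta_{je}/\zeta_{jk}\le4\qquad\text{whenever $e$ and $k$ have the same level.}
\end{equation}
Let $w_j(u)$ be the weight of $\theta_j$ at level $u$. If $w_j(u)>0$, let $\theta_{j|u}$ be the normalized restriction of $\theta_j$ to that level.

\medskip\noindent\textbf{(2) Matching within levels.}
Let $M$ have an orthonormal basis $\ket{j,k,e}$. Define $V:BCD_B\to BD_BM$ as follows. On the $j$-th summand it is the identity on $B_j^R$, and it maps a vector $\ket k$ of level $u$ to
\[
\ket{v_{jk}}\eqdef\sum_{e\text{ of level }u}\sqrt{\frac{\theta_{je}}{w_j(u)}}\ \ket e^{B_j^CD_B}\ket{j,k,e}^M .
\]
An empty sum is zero. The nonzero vectors $v_{jk}$ are orthonormal, so $V$ is a contraction.

\medskip\noindent\textbf{(3) Compression.}
We apply Lemma~\ref{lem:compress} with $\alpha=\alpha'=\psi\otimes\Gamma_n$, with the operator $Z\otimes\id^{D_B}$, and with the target $\chi\otimes\Gamma_n$. The registers are
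\[
A_0=ACD_A,\quad B_0=BD_B,\quad A_1=AD_A,\quad B_1=BCD_B,\quad B_2=B'D_B ,
\]
and $\tau=\bigoplus_j\rho_j\otimes\theta_j$. The proposition then follows from the claim below.
\end{proof}

\begin{claim}\label{claim}
Conditions (i)--(iii) of Lemma~\ref{lem:compress} hold with $h=\pi(\ell+1)/(n-2)$ and $a=4\lambda$.
\end{claim}

We first derive the theorem, and then prove the claim.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r\eqdef q-\kappa$ and $\ell_0\eqdef\log|C|-r\ge0$. Since $r>\Delta$, there are $\psi'$ and $\sigma$ for which the bracket in Eq.~\eqref{eq:Delta} is at most $2r$.

Suppose first that $\psi'=\psi^{RBC}$. Restrict $B$ to the support of $\psi^B=\sigma^B$, and write $\sigma=\bigoplus_j\rho_j\otimes\sigma_j$ as in Theorem~\ref{thm:HJPW}. The states $\beta_j\eqdef\Tr_C\sigma_j$ are positive definite, and $\psi^{RB}=\bigoplus_j\rho_j\otimes\beta_j$. Let $k\eqdef\Dmax(\psi^{RBC}\|\sigma)$. There is a test $0\preceq\Lambda\preceq\id$ on $BC$ with $\Tr\Lambda\psi^{BC}\ge1-\epsilon_2^2$ and $\Tr\Lambda\sigma^{BC}\le2^{2r-k}$. Define
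\[
\omega_j'\eqdef2^{k-r}\sigma_j+2^{-\ell_0}\beta_j\otimes\id,\qquad
\omega_j''\eqdef2^{\ell_0}\beta_j\otimes\id,\qquad
\omega_j\eqdef2\big(\omega_j'^{-1}+\omega_j''^{-1}\big)^{-1}.
\]
We check the hypotheses of Proposition~\ref{prop:transfer}.

Inversion reverses the operator order. So $\omega_j\preceq2\omega_j'$ and $2^{-\ell_0}\beta_j\otimes\id\preceq\omega_j\preceq2\omega_j''$, and we may take $\ell=\ell_0+1$.

By the choice of $k$, we have $\psi^{RBC}\preceq2^r\bigoplus_j\rho_j\otimes\omega_j'$. By (F2), we also have
\[
\psi^{RBC}\preceq|C|\,\psi^{RB}\otimes\id=2^r\bigoplus_j\rho_j\otimes\omega_j'' .
\]
Write both inequalities in the form (F1) and average them. This gives $\psi^{RBC}\preceq2^r\bar\sigma$. Finally,
\[
\Tr\Lambda^2\bar\sigma^{BC}\le2\big(2^{k-r}\Tr\Lambda\sigma^{BC}+2^{-\ell_0}|C|\big)\le4\cdot2^r .
\]

Take $Z=\Lambda$, $\chi=\psi$, and $\lambda=4\cdot2^r$. We have $\pd(\Lambda\psi,\psi)\le\sqrt2\,\epsilon_2$ and $\pi(\ell+1)/(n-2)\le\delta$, so $t=\delta+\sqrt2\,\epsilon_2$ is admissible. Also $2500\lambda/(\gamma^4t^2)\le2^{r+\kappa}=2^q$. By the proposition and Section~\ref{sec:model}, there is a catalytic protocol with cost $q$ and error $(1+\gamma)t$.

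For general $\psi'$, Alice appends an ancilla in state $\ket0$. If it is large enough, $\psi'$ has a purification within purified distance $\epsilon_1$ of $\ket\psi\ket0$. The parties run the protocol for that purification, and Alice discards the ancilla. Changing the input and changing the target each add at most $\epsilon_1$ to the error.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim}]
By Eq.~\eqref{eq:ratio}, $\zeta_{jk}\proj{v_{jk}}\preceq4\sum_e\theta_{je}\proj e\otimes\proj{j,k,e}$. Hence
\[
\phi^{RB_0M}\preceq\lambda V(\bar\sigma\otimes\Gamma_n^{D_B})V^\dagger=\lambda\bigoplus_j\rho_j\otimes\sum_k\zeta_{jk}\proj{v_{jk}}\preceq4\lambda\,\tau\otimes\id^M ,
\]
which is (ii). Since $M$ records $j$ and $k$, Eq.~\eqref{eq:ratio} also gives
\[
V^\dagger(\tau^{B_0}\otimes\id^M)V=\bigoplus_j\rho_j^{B_j^R}\otimes\sum_k\bra{v_{jk}}\theta_j\ket{v_{jk}}\,\proj k\preceq4\,\bar\sigma^{BC}\otimes\Gamma_n^{D_B}.
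\]
Taking the trace against $Z^\dagger Z$ proves (iii).

For (i), let $\Pi_j$ project onto the $j$-th summand of $B$. Define the operators
\[
H\eqdef\bigoplus_j\id^{B_j^R}\otimes\lfloor-\log\beta_j\rfloor\otimes\id^C,\qquad
H'\eqdef\bigoplus_j\id^{B_j^R}\otimes\lfloor-\log\omega_j\rfloor .
\]
The logarithm is operator monotone, and each rounding subtracts an operator between $0$ and $\id$. So $\norm{H-H'}\le\ell+1$.

Let $\rho_{ju}$ be the marginal of the vector $g(u-H')\Pi_j\psi$ on $RB_j^R$. By the product form of $\psi^{RB}$, the corresponding marginal of $g(u-H)\Pi_j\psi$ is $w_j(u)\rho_j$. Tracing out $M$ removes all coherence in $j$, $k$, and $e$. Level $z$ of the catalyst has weight $g(z)^2$, so
\[
\phi^{RB_0}=\bigoplus_{j,u}\rho_{ju}\otimes\theta_{j|u},\qquad\tau=\bigoplus_{j,u}w_j(u)\rho_j\otimes\theta_{j|u},
\]
where both sums run over the pairs with $w_j(u)>0$. For the other pairs, $g(u-H)\Pi_j\psi=0$. Thus (F3) gives
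\[
\rF(\phi^{RB_0},\tau)=\sum_{j,u}\rF\big(\rho_{ju},w_j(u)\rho_j\big)\ge\sum_u\operatorname{Re}\langle g(u-H)\psi\,|\,g(u-H')\psi\rangle .
\]
Since $\sum_ug(u-H)^2=\sum_ug(u-H')^2=\id$, condition (i) follows from Lemma~\ref{lem:smooth}.
\end{proof}

\subsection{Reducing the entanglement of a given protocol}

To simulate a given protocol, Alice prepares its shared state by herself. She then treats Bob's half of it, together with her discarded register, as part of the message.

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Put $2^\ell\eqdef4m/\delta^2$ and $n\eqdef\lceil\pi(\ell+1)/\delta\rceil+2$. We start from contractions satisfying Eq.~\eqref{eq:normal}. We construct contractions satisfying it with $\theta=\theta'=\Gamma_n$ and error $\epsilon+3\delta$.

Taking adjoints in Eq.~\eqref{eq:normal} exchanges $A$ with $B$ and $\theta$ with $\theta'$, and preserves $|Q|$. This applies to both the hypothesis and the conclusion, so we may assume $|A|\le|B|$. By enlarging $F_A$, we may assume that $U_A$ is an isometry. By restricting $E_B$, we may assume $\theta^{E_B}\succ0$.

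\medskip\noindent\textbf{(1) A weight operator.}
Let $C'\eqdef QE_BF_A$ and $\xi\eqdef U_A(\psi\otimes\theta)$, a unit vector on $RABC'$. Alice can produce $\xi$ from $\psi$ by a local isometry, keeping $AC'$. The contraction $Z\eqdef\bra{\theta'}U_B$ maps $BC'$ to $BC$, and $\pd(Z\xi,\psi)\le\epsilon$. Define
\[
\nu\eqdef\theta'^{F_A}+\id/|F_A|,\qquad T\eqdef\id^Q\otimes\theta^{E_B}\otimes\nu^{-1}.
\]
We have $\xi^{RBE_B}=\psi^{RB}\otimes\theta^{E_B}$. So (F2), applied to $\id^Q\otimes\nu$, gives
\begin{equation}\label{eq:T1}
\xi^{RBC'}\preceq2|Q|\,\psi^{RB}\otimes T .
\end{equation}
The operator $J\eqdef\Tr_{F_A}(\nu^{-1}\proj{\theta'})$ on $F_B$ is diagonal in the Schmidt basis of $\theta'$, with entries in $[0,1]$. Hence
\begin{equation}\label{eq:T2}
\Tr\big[Z^\dagger Z(\psi^B\otimes T)\big]=\Tr\big[J\,U_B(\id^Q\otimes\psi^B\otimes\theta^{E_B})U_B^\dagger\big]\le|Q| .
\end{equation}

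\medskip\noindent\textbf{(2) Truncating the weights.}
Obtain $\omega$ from $T$ by moving each eigenvalue to the nearest point of $[2^{-\ell},2^\ell]$. Then $\omega^{-1}\preceq T^{-1}+2^{-\ell}\id$. Also
\[
\Tr\big[\xi^{RBC'}(\psi^{RB})^{-1}\big]=\rank\psi^{RB}\le|A||C|\le2^\ell .
\]
By (F1) and Eq.~\eqref{eq:T1}, it follows that $\xi^{RBC'}\preceq(2|Q|+1)\,\psi^{RB}\otimes\omega$.

Let $\Pi$ project onto the eigenvalues of $T$ that are at least $2^{-\ell}$. Then $\Pi\omega\Pi\preceq T$, so Eq.~\eqref{eq:T2} also holds for $Z\Pi$ and $\omega$. The operator $(\id-\Pi)\xi^{RBC'}(\id-\Pi)$ has rank at most $|A|$, and norm at most $2|Q|2^{-\ell}$ by Eq.~\eqref{eq:T1}. As $|Q|\le|C|$, its trace is at most $\delta^2/2$. Thus $\pd(\Pi\xi,\xi)\le\delta$ and $\pd(Z\Pi\xi,\psi)\le\epsilon+\delta$.

\medskip\noindent\textbf{(3) The new protocol.}
Apply Proposition~\ref{prop:transfer} to $\xi$, with $C'$ in place of $C$, a single summand, and a trivial factor $B^C$. Use the contraction $Z\Pi$, the target $\chi=\psi$, and
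\[
\lambda=3|Q|,\qquad t=\epsilon+2\delta\le1,\qquad\gamma=\delta/t .
\]
The error is $\epsilon+3\delta$. A message of dimension $\lceil7500|Q|/\delta^4\rceil\le2^{13}|Q|/\delta^4$ suffices, and Eq.~\eqref{eq:rank} gives the entanglement cost.
\end{proof}

\section{Lower bounds on entanglement}\label{sec:lower}

\subsection{Markov states}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
We use the state of Eq.~\eqref{eq:example}. Given a protocol as in Eq.~\eqref{eq:normal}, let $K_j\eqdef\bra{\psi_j}U_BU_A\ket{\psi_j}$, a contraction from $E_AE_B$ to $F_AF_B$. Put $T\eqdef K_1^\dagger K_0$ and $\vartheta\eqdef2\arcsin\epsilon$. Since $R$ is untouched, $1-\epsilon^2\le\frac14\norm{(K_0+K_1)\theta}^2$. Therefore
\begin{equation}\label{eq:radius}
\operatorname{Re}\bra\theta T\ket\theta\ge1-2\epsilon^2=\cos\vartheta .
\end{equation}
We show that, if $\theta$ has small Schmidt rank, the relevant part of $T$ is almost nilpotent.

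Across the cut between Alice and Bob, $\psi_0$ is a product vector before the transfer and a copy of $\Phi_d$ after it. For $\psi_1$ the reverse holds. So $K_0=\bra{\Phi_d}W_0$ and $K_1=W_1\ket{\Phi_d}$, where each $W_j$ is a contraction and a sum of $|Q|$ product operators. Hence $T=\bra{\Phi_d\otimes\Phi_d}W$, where $W$ is a contraction and a sum of $|Q|^2$ product operators. By (F5), all vectors $u,v$ on $E_AE_B$ satisfy
\begin{equation}\label{eq:band}
|\bra vT\ket u|\le\frac{|Q|}d\sqrt{\rank u}\ \norm u\,\norm v_\infty .
\end{equation}

Let $w\eqdef2(\log d-q-8\log(2/\epsilon))$, which we may assume is positive. Let $\eta\eqdef(\epsilon/2)^4$ and $m\eqdef\lfloor\pi/\vartheta\rfloor-2\ge4$. Suppose that $\rank\theta\le2^{mw}$.

Split the Schmidt decomposition as $\theta=u_0+\dots+u_{m-1}$. The vector $u_k$ collects the terms whose squared coefficients lie in $(2^{-(k+1)w},2^{-kw}]$, and $u_{m-1}$ also takes all smaller terms. Then $\rank u_k\le2^{(k+1)w}$ and $\norm{u_k}_\infty\le2^{-kw/2}$ for every $k$. Eq.~\eqref{eq:band} gives
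\[
|\bra{u_l}T\ket{u_k}|\le\eta^2\norm{u_k}\qquad\text{for }l\ge k .
\]

Discard the vectors $u_k$ of norm less than $\eta$. This changes $\theta$ by at most $\sqrt m\,\eta$. Normalize the remaining vectors, and compress $T$ to their span. The resulting matrix is a contraction whose entries on and below the diagonal have modulus at most $\eta$. It is therefore within $m\eta$ of a strictly upper triangular matrix of norm at most $1+m\eta$. Theorem~\ref{thm:HH} gives
\[
\operatorname{Re}\bra\theta T\ket\theta\le\cos\frac\pi{m+1}+2m\eta+2\sqrt m\,\eta\le\cos\frac\pi{m+1}+4m\eta .
\]
Since $m+2\le\pi/\vartheta\le2/\epsilon$, we have
\[
4m\eta<\frac4{(m+2)^3}\le\frac{\pi}{(m+1)(m+2)}\sin\frac\pi{m+2}\le\cos\frac\pi{m+2}-\cos\frac\pi{m+1}.
\]
So $\operatorname{Re}\bra\theta T\ket\theta<\cos\frac\pi{m+2}\le\cos\vartheta$, contradicting Eq.~\eqref{eq:radius}.

The entanglement cost thus exceeds $mw$. Finally, $\arcsin\epsilon\le\epsilon/(1-\epsilon^2)$ implies $2m>\pi/\arcsin\epsilon-6\ge\pi/\epsilon-7$.
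\end{proof}

\subsection{Arbitrary states}

\begin{theorem}\label{thm:nogo}
For all integers $d,L\ge2$ and $N\ge\log d$, there is a pure state with $|C|=d$, $|R|=d^L$, and $|A|=|B|=L(d2^N)^L$ that has the following properties.
\begin{enumerate}
\item[(a)] It can be redistributed with error $\sqrt{2/L}$, using $N$ ebits and no communication.
\item[(b)] Every protocol with error $4/5$ and communication cost less than $\log\frac d{2L}$ has entanglement cost at least $N-\log(2dL)$.
\end{enumerate}
\end{theorem}

For fixed $d$ and $L$, the bound in (b) grows linearly in $\log\min\{|A|,|B|\}$, as does the bound of Theorem~\ref{thm:reduce}.

\begin{proof}
Let $R=R_1\cdots R_L$, with each factor of dimension $d$. The register $A$ consists of a label in $\{1,\dots,L\}$, registers $A_1,\dots,A_L$ of dimension $d$, and registers $A_1',\dots,A_L'$ of dimension $2^N$. The register $B$ has the same form. Let $\psi\eqdef L^{-1/2}\sum_{k=1}^L\psi_k$, where in $\psi_k$:
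\begin{itemize}
\item both labels equal $k$;
\item $R_i$ is maximally entangled with $B_i$ for $i<k$, with $C$ for $i=k$, and with $A_i$ for $i>k$;
\item $A_i'B_i'$ holds $\Phi_{2^N}$ for $i>k$, and all remaining registers are in state $\ket0$.
\end{itemize}

(a) Controlled on a label $k\ge2$, Alice moves $C$ into $A_k$, and Bob moves $B_{k-1}$ into his output register $C$. They place the shared ebits in $A_k'B_k'$ and decrease their labels by one. Let their operators vanish on label $1$. These local contractions turn $\psi_k$ into $\psi_{k-1}$, with $C$ on Bob's side. The overlap with the target is $1-1/L$.

(b) Take a protocol as in Eq.~\eqref{eq:normal}, and let $a_{lk}\eqdef|\bra{\psi_l\otimes\theta'}U_BU_A\ket{\psi_k\otimes\theta}|$. Then $\frac1L\sum_{k,l}a_{lk}\ge3/5$, so $a_{lk}\ge1/(2L)$ for some pair $(l,k)$.

Suppose that $l\ge k$. In $\psi_k\otimes\theta$, the register $R_k$ is maximally mixed and independent of $BE_B$. By (F2), once Bob has received $Q$, the state of $R_k$ and his registers is at most $|Q|^2(\id/d)\otimes\tau$ for some state $\tau$. His isometry preserves this form. In the target $\psi_l$, the register $R_k$ is maximally entangled with one of his registers. So $a_{lk}\le|Q|/d<1/(2L)$, a contradiction.

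Hence $l<k$. Consider the cut between Bob and everyone else. The output on $\psi_k\otimes\theta$ has Schmidt rank at most $|Q|\,d^{k-1}2^{N(L-k)}\rank\theta$. The squared Schmidt coefficients of the target $\psi_l\otimes\theta'$ are at most $d^{-l}2^{-N(L-l)}$. By (F5) and $d\le2^N$,
\[
\frac1{4L^2}\le a_{lk}^2\le|Q|\,2^{-N}\rank\theta .
\]
Since $|Q|<d/(2L)$, we get $\rank\theta\ge2^N/(2dL)$.
\end{proof}

\begin{corollary}\label{cor:gap}
For all integers $d,L\ge2$, some state $\psi$ with $|C|=d$ can be redistributed with error $\sqrt{2/L}$ and no communication, while $\Delta^{\epsilon_1,\epsilon_2}(\psi)\ge\log\frac d{2L}-22$ for all $\epsilon_1,\epsilon_2\in[0,1/10]$.
\end{corollary}

\begin{proof}
Take the state of Theorem~\ref{thm:nogo} with $N>10\pi(\log d+3)+7+\log(2dL)$. Suppose that the bound on $\Delta$ fails. Apply Theorem~\ref{thm:main} with $\delta=1/10$, $\gamma=1$, and $q=\lfloor\Delta+\kappa\rfloor+1$. Here $\kappa<21$, so $q<\log\frac d{2L}$, and the error is below $4/5$. By Eq.~\eqref{eq:universal}, the entanglement cost is at most $10\pi(\log d+3)+7$. This contradicts Theorem~\ref{thm:nogo}(b).
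\end{proof}

The expression in ref.~\cite{ABJNT} is an infimum over a smaller set, so it obeys the same lower bound.

\section{Conclusion and outlook}\label{sec:outlook}

The Markov chain bound, minimized over all Markov extensions, is achievable with a catalyst that depends only on $|C|$ and the error. For exact Markov states, the resulting trade-off between communication and entanglement is asymptotically tight in the worst case. Every one-way protocol can also be simulated with a catalyst from the same family, but its size must then be allowed to depend on the side information.

Two questions remain. First, Theorem~\ref{thm:reduce} multiplies $\log\min\{|A|,|B|\}$ by a factor of order $1/\delta$. Theorem~\ref{thm:nogo} shows that linear growth in this logarithm is necessary, but does not determine the right factor when $|C|$ is small. Second, our simulation treats a single message. We do not know whether the entanglement of interactive redistribution protocols can be bounded in a similar way.

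\end{document}
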